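# The exact two-grid Fourier convergence factor of Vanka-based Braess–Sarazin relaxation for Stokes–Darcy Brinkman problems in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Vanka-based Braess–Sarazin relaxation, with exact Schur complement solves, for the marker and cell discretization of the Stokes–Darcy Brinkman equations on uniform infinite or periodic grids. Previously, only its two-dimensional smoothing factor was known in closed form. We determine the two-grid convergence factor itself, for one smoothing step, rediscretization and the standard staggered transfers. The result holds in every dimension $d\ge2$ and for every meshsize and physical parameter. The two-grid factor of local Fourier analysis is never below the smoothing factor, and the two are equal for all damping parameters at or above the smoothing-optimal one. The optimal factor is an explicit rational function, bounded by $7/25$ in two dimensions and by $3/7$ in three. On two-dimensional periodic grids we also prove that the undamped V(1,1)-cycle contracts the energy error by a factor of at most $1/4$ from the second cycle on, for any number of levels.

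## 1 Introduction

Models of viscous flow in porous media lead to saddle-point systems whose character changes with a physical parameter. A multigrid method for them should converge at a rate that is insensitive to this change and, ideally, known in advance. We consider the Stokes–Darcy Brinkman equations in $d\ge2$ dimensions,
$$-\epsilon^2\Delta\boldsymbol u+\boldsymbol u+\nabla p=\boldsymbol f,\qquad \nabla\cdot\boldsymbol u=g, \tag{1.1}$$
discretized by the marker and cell (MAC) scheme with meshsize $h$. We write $r=h^2/\epsilon^2$.

Braess–Sarazin relaxation [1] is a standard smoother for such systems. For finite element discretizations, Olshanskii [11] and Takacs [13] proved parameter-robust multigrid convergence with this and other smoothers. These results need sufficiently many smoothing steps and do not give the rate. For the MAC scheme, local Fourier analysis (LFA) has produced closed-form smoothing factors [7, 10], while the two-grid factors in those papers are computed numerically.

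He [6] combined Braess–Sarazin relaxation with the element-wise additive Vanka smoother of Greif and He [5]. We call the resulting scheme V-BSR, as in [6]. The main theorem of [6] states that, for $d=2$ and exact Schur complement solves, the optimal smoothing factor is
$$\frac{3r+14}{2r^2+21r+50}\le\frac7{25}. \tag{1.2}$$
Related schemes have since been studied for elasticity [8]. The three-dimensional element patch has been used for the Helmholtz equation [15]. He, Liu and Wang [9] found a nine-point stencil whose smoothing factor for the Laplacian is only $0.1595$.

A smoothing factor presumes an ideal coarse-grid correction, and the correction used here is far from ideal: for $r=0$ it has the eigenvalue $-1$. Indeed, Remark 3.2 shows that the stencil of [9], used in this two-grid method with its optimal damping, has a convergence factor of at least $0.399$. For V-BSR, the smoothing and two-grid factors were observed in [6] to agree for five values of $\epsilon$. We know of no proof of this agreement.

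We strengthen the theorem of [6] in three ways. We keep its setting of Fourier analysis and exact Schur complement solves.

- We obtain the optimal smoothing factor and damping parameter $\omega_{\rm opt}$ for all $d\ge2$ and $r\ge0$ (Theorem 3.1).
- We prove that the two-grid factor with one smoothing step equals the smoothing factor for every $\omega\ge\omega_{\rm opt}$, and that $\omega_{\rm opt}$ is its unique minimizer (Theorem 3.2, the main result). In particular, (1.2) is the exact spectral radius of the optimally damped two-grid iteration on a periodic grid.
- For $d=2$, $\omega=1$ and periodic grids, we bound the V(1,1) contraction factor by $1/4$, uniformly in $\epsilon$, $h$ and the number of levels (Theorem 3.3).

Several ingredients are classical. Exact Fourier two-grid analysis of the Poisson problem is developed in [12, 14]. Working in the divergence-free subspace follows [1, 3]. Equation (3.7) below is a secular equation in the sense of [4], and induction over levels with rediscretized operators is in the spirit of [2]. The new step is to locate the possibly complex roots of the secular equation, which we do by grouping the harmonics in pairs.

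Section 2 describes the method and Section 3 contains the analysis. Section 4 compares our formulas with published computations, and Section 5 concludes.

## 2 Discretization and relaxation

The MAC scheme places the pressure at cell centers and the $k$-th velocity component on the faces normal to direction $k$. The system matrix and the smoother are
$$\mathcal K_h=\begin{pmatrix}\mathcal A&\mathcal B^T\\ \mathcal B&0\end{pmatrix},\qquad \mathcal M_h=\begin{pmatrix}M_e^{-1}&\mathcal B^T\\ \mathcal B&0\end{pmatrix}.$$
Here $\mathcal B^T$ is the discrete gradient, and $\mathcal A$ applies the $(2d+1)$-point discretization of $-\epsilon^2\Delta+I$ to each velocity component. The Vanka operator also acts componentwise:
$$M_e=2^{-d}\sum_iV_i^TL_i^{-1}V_i .$$
The map $V_i$ restricts to the $2^d$ unknowns at the corners of a cube of side $h$, and $L_i$ is the corresponding submatrix of $\mathcal A$. The error operator of V-BSR is $\mathcal S_h=I-\omega\mathcal M_h^{-1}\mathcal K_h$.

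Grids are infinite, or periodic with an even number $N\ge4$ of cells in each direction. On periodic grids, pressures have mean zero.

We use the transfers of [6], extended to $d$ dimensions. The velocity prolongation $P$ is linear in the normal direction and piecewise constant in the other directions. The pressure prolongation $P_p$ is piecewise constant. The restrictions are $R=2^{-d}P^T$ and $R_p=2^{-d}P_p^T$. They are the adjoints of $P$ and $P_p$ for inner products defined as grid averages. Differencing a linear interpolant gives a piecewise constant function, so
$$\mathcal B_hP=P_p\mathcal B_{2h},\qquad R\mathcal B_h^T=\mathcal B_{2h}^TR_p,\qquad R_pP_p=I. \tag{2.1}$$
Let $P_h=\operatorname{diag}(P,P_p)$ and $R_h=\operatorname{diag}(R,R_p)$, and let $\mathcal K_{2h}$ be the rediscretized coarse operator. The two-grid error operator with one smoothing step is
$$E_h=(I-P_h\mathcal K_{2h}^{-1}R_h\mathcal K_h)\,\mathcal S_h .$$

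Put $D=I-\omega M_e\mathcal A$. The operators $M_e$ and $\mathcal A$ apply the same scalar stencil to every component, so they preserve divergence-free fields. Hence
$$\mathcal S_h(0,p)=(0,(1-\omega)p),\qquad \mathcal S_h(\boldsymbol u,0)=(D\boldsymbol u,0)\quad\text{if }\mathcal B\boldsymbol u=0. \tag{2.2}$$
For an arbitrary error, $\mathcal S_h$ multiplies $\mathcal B\boldsymbol u$ by $1-\omega$, because $\mathcal M_h$ and $\mathcal K_h$ have the same last block row.

## 3 Local Fourier analysis

Let $T^{\rm L}=[-\frac\pi2,\frac\pi2)^d$ and $T^{\rm H}=[-\frac\pi2,\frac{3\pi}2)^d\setminus T^{\rm L}$. A tilde denotes a Fourier symbol.

**Definition 3.1.** The smoothing factor and the two-grid convergence factor are
$$\mu(\omega)=\sup_{\boldsymbol\theta\in T^{\rm H}}\rho\big(\widetilde{\mathcal S}_h(\boldsymbol\theta)\big),\qquad \rho_h(\omega)=\sup_{\boldsymbol\theta\in T^{\rm L}\setminus\{0\}}\rho\big(\widetilde E_h(\boldsymbol\theta)\big),$$
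where $\rho(\cdot)$ is the spectral radius.

Set $x_j=\sin^2(\theta_j/2)$, $|x|=\sum_jx_j$ and $a=d+r$. We drop the common factor $\epsilon^2/h^2$, so that $r=0$ represents the Stokes equations. The symbol of $\mathcal A$ is then $\ell(x)=r+4|x|$.

It is convenient to write certain finite sums as expectations. Let $J\subset\{1,\dots,d\}$ be a random set that contains each $j$ independently with probability $x_j$. The eigenvectors of $L_i$ are the tensor products of $(1,1)$ and $(1,-1)$. Using $(1,-1)$ in the directions of $J$ gives the eigenvalue $a+2|J|$. Expanding $\bigotimes_j(1,e^{i\theta_j})$ in this basis shows that the symbol of $M_e$ is
$$m(x)=\mathbb E\,\frac1{a+2|J|}=\int_0^1t^{a-1}\prod_{j=1}^d\big(1-x_j(1-t^2)\big)\,dt. \tag{3.1}$$
By (2.2) and the sentence after it, the eigenvalues of $\widetilde{\mathcal S}_h$ are $1-\omega$ and
$$s(x)=1-\omega\lambda(x),\qquad\text{where }\lambda=\ell m.$$

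We first find the range of $\lambda$. Define
$$\lambda_-=\frac{(r+2)(a+1)}{a(a+2)},\qquad \lambda_+=\frac{r+4d}{r+3d},\qquad \delta=\lambda_+-\lambda_-,$$
$$\Lambda(\sigma)=\frac{(r+4\sigma)(a+2-2\sigma)}{a(a+2)}\quad(0\le\sigma\le1),\qquad \Lambda(\sigma)=\frac{r+4\sigma}{a+2\sigma}\quad(1\le\sigma\le d).$$
The function $\Lambda$ is continuous and strictly increasing, and $\Lambda(\frac12)=\lambda_-<1<\lambda_+=\Lambda(d)$.

**Theorem 3.1.** *Let $d\ge2$ and $r\ge0$. Then $\Lambda(|x|)\le\lambda(x)\le\lambda_+$ on $[0,1]^d$, and*
$$\mu(\omega)=\max\{|1-\omega\lambda_-|,\ |1-\omega\lambda_+|\}.$$
*The unique minimizer and the minimum are*
$$\omega_{\rm opt}=\frac2{\lambda_++\lambda_-},\qquad \mu_{\rm opt}=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}\le\frac{(d-1)(2d+3)}{(d+3)(2d+1)}. \tag{3.2}$$

*Proof.* For $|x|\le1$, the lower bound follows from (3.1) and $\prod_j(1-x_j\tau)\ge1-|x|\tau$ for $\tau\in[0,1]$. For $|x|\ge1$, it follows from Jensen's inequality, since $\mathbb E|J|=|x|$.

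By the arithmetic–geometric mean inequality in (3.1), it suffices to prove the upper bound for $x=(\eta,\dots,\eta)$. Then $|J|$ is binomial, so $\eta(1-\eta)m'=\mathbb E\big[(|J|-d\eta)/(a+2|J|)\big]$. This gives
$$(a+2d\eta)\,m+2\eta(1-\eta)\,m'=1.$$
At an interior maximum of $\ell m$ we have $\ell m'=-4dm$. Since $8d\eta/\ell\le2\le d$,
$$\frac1m=a+2d\eta-\frac{8d\eta(1-\eta)}{\ell}\ge r+3d\eta .$$
Thus $\lambda\le(r+4d\eta)/(r+3d\eta)\le\lambda_+$ at such a point. The endpoint values are $r/a$ and $\lambda_+$.

High frequencies have $|x|\ge\frac12$, and the values $\lambda_-$ and $\lambda_+$ are attained at $x=(\frac12,0,\dots,0)$ and $x=(1,\dots,1)$. Since $\lambda_-<1<\lambda_+$, the formulas for $\mu(\omega)$, $\omega_{\rm opt}$ and $\mu_{\rm opt}$ follow. Finally, $\lambda_+$ decreases with $r$ and $\lambda_-=\frac12\big(\frac{r+2}{a}+\frac{r+2}{a+2}\big)$ increases with $r$. The bound in (3.2) is the value at $r=0$. ∎

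We turn to the coarse-grid correction. Fix $\boldsymbol\theta\in T^{\rm L}\setminus\{0\}$, so that $0\ne x\in[0,\frac12]^d$. Put $\sigma=|x|$ and $q_j=x_j(1-x_j)$. The coarse velocity operator has symbol
$$\ell_H=r+4\sum_jq_j .$$
The harmonic obtained by adding $\pi$ to $\theta_j$ for $j\in J$ corresponds to the point $x^J$, in which $x_j$ is replaced by $1-x_j$ for $j\in J$. We write $s_J=s(x^J)$, and likewise for other functions. The subscripts $0$ and $j$ stand for $J=\emptyset$ and $J=\{j\}$. Inside an expectation, $\ell$ and $s$ are evaluated at $x^J$.

For the $k$-th velocity component, the squared modulus of the symbol of $P$ at harmonic $J$ is
$$(1-x_k^J)\prod_j(1-x_j^J)=W_k\Pr(J),\qquad W_k:=1-x_k^J . \tag{3.3}$$
Note that $\mathbb EW_k=1-2q_k$ and $W_kx_k^J=q_k$. For $j\ne k$, each of the two values of $x_j^J$ times its probability equals $q_j$. Consequently, for any function $g$ of $J$,
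$$\mathbb E[W_k\ell g]=r\,\mathbb E[W_kg]+4q_k\,\mathbb Eg+4\sum_{j\ne k}q_j\,\mathbb E\big[W_k\,(g_{J\setminus j}+g_{J\cup j})\big]. \tag{3.4}$$
Define
$$\Phi_k(g)=2\ell_H-\mathbb E[W_k\ell]+\mathbb E[W_k\ell g]. \tag{3.5}$$
By (3.4),
$$\Phi_k(g)=r\big\{1+2q_k+\mathbb E[W_kg]\big\}+4q_k\big\{1+\mathbb Eg\big\}+4\sum_{j\ne k}q_j\big\{4q_k+\mathbb E[W_k(g_{J\setminus j}+g_{J\cup j})]\big\}. \tag{3.6}$$
Since $x\neq0$, we have $\Phi_k(g)>0$ whenever all the braces are positive.

Let $Z$ and $Z_H$ be the divergence-free velocities in the fine and coarse Fourier spaces belonging to $\boldsymbol\theta$. By (2.1), $P$ maps $Z_H$ into $Z$. Let $P^\dagger:Z\to Z_H$ be its adjoint for the energy inner products of $\mathcal A_h$ and $\mathcal A_{2h}$.

**Lemma 3.1.**

(a) *The spectrum of $\widetilde E_h(\boldsymbol\theta)$ consists of $0$, $1-\omega$ and the spectrum of $(I-PP^\dagger)D$ on $Z$.*

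(b) *Let $\tau>0$ and $\nu\in\{1,2\}$. Suppose that $\zeta\ne0$ is an eigenvalue of $(I-\tau PP^\dagger)D^\nu$ on $Z$, and that $\zeta\neq s_J^\nu$ for all $J\ne\emptyset$. Then $\zeta\ne s_0^\nu$, and there are $b_k\ge0$ with $\sum_kb_k=1$ such that*
$$\ell_H=\tau\sum_kb_k\,\mathbb E\Big[W_k\,\ell\,\frac{s^\nu}{s^\nu-\zeta}\Big]. \tag{3.7}$$

*Proof.* (a) By (2.1), the coarse-grid correction maps $(0,p)$ to $(0,(I-P_pR_p)p)$, and it replaces $\mathcal B\boldsymbol u$ by $(I-P_pR_p)\mathcal B\boldsymbol u$. If $\boldsymbol u\in Z$, the coarse velocity lies in $Z_H$. Testing the coarse momentum equation with $Z_H$ identifies it as $P^\dagger\boldsymbol u$.

Together with (2.2), this shows that $\widetilde E_h$ is block triangular for the nested subspaces $\{\boldsymbol u=0\}\subset\{\mathcal B\boldsymbol u=0\}$. The middle diagonal block is $(I-PP^\dagger)D$. The other two are $1-\omega$ times the projection $I-P_pR_p$.

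(b) Let $\boldsymbol u$ be an eigenvector and put $\boldsymbol w=P^\dagger D^\nu\boldsymbol u$. Then $(D^\nu-\zeta)\boldsymbol u=\tau P\boldsymbol w$.

Suppose that $\zeta=s_0^\nu$. Then the low harmonic of $P\boldsymbol w$ vanishes. The symbols of $P$ and $P_p$ are nonzero at the low harmonic, so $\boldsymbol w=0$. Hence $\boldsymbol u$ is a pure low harmonic and $P^\dagger\boldsymbol u=0$. However, $\boldsymbol u$ is the low harmonic of $P\boldsymbol\phi$ for some coarse $\boldsymbol\phi$, and $\boldsymbol\phi\in Z_H$ by (2.1). Then $(\mathcal A\boldsymbol u,P\boldsymbol\phi)=\ell(x)\|\boldsymbol u\|^2\ne0$, a contradiction.

Therefore $\boldsymbol u=\tau(D^\nu-\zeta)^{-1}P\boldsymbol w$ and $\boldsymbol w\neq0$. Insert this into $\ell_H\|\boldsymbol w\|^2=(\mathcal AD^\nu\boldsymbol u,P\boldsymbol w)$ and use (3.3). The result is (3.7) with $b_k=|w_k|^2/\|\boldsymbol w\|^2$. ∎

To compare the harmonics we need the shape of $\Lambda$ near $\frac12$. Expanding gives, for $|z|\le\frac12$,
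$$\frac{\Lambda(\frac12+z)-\lambda_-}{\delta}=\alpha z(1-\beta z),\qquad \alpha=\frac{2(a+d)(a+2d)}{\Gamma},\qquad \beta=\frac4{a+d}\le1, \tag{3.8}$$
where
$$\Gamma=a(a+2)(a+2d)\,\delta=(a+d)\big((2d-1)a+2d-2\big)-2d .$$

**Lemma 3.2.** *We have $\beta<\alpha(1-\beta^2/4)$, $\alpha\le\frac{12}7$ and $\alpha(3r+2)\le4(r+1)$. If $d\ge3$, then $\alpha\le1$ and $\beta\le\frac23$.*

*Proof.* Since $0<2d\le a+d$,
$$\frac{2(a+2d)}{(2d-1)a+2d-2}<\alpha\le\frac{2(a+2d)}{(2d-1)a+2d-3}.$$
For $d\ge3$ the upper bound is at most $1$, because $(2d-3)a\ge2d+3$. For $d=2$ it equals $2(r+6)/(3r+7)$, which is at most $\frac{12}7$ and at most $4(r+1)/(3r+2)$.

By the lower bound, the first claim follows from
$$(a+2d)(a+d)-\frac{4(a+2d)}{a+d}\ge2\big((2d-1)a+2d-2\big).$$
The fraction is at most $6$. So the left side exceeds the right side by at least $a(a-d+2)+2d(d-2)-2>0$. ∎

For $0<z\le\frac12$, put
$$V(z)=\alpha z(1+\beta z),\qquad Y=1+2V,\qquad \chi=\frac{V}{1+V}=\frac{Y-1}{Y+1}.$$
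Since $\beta<\alpha$, we have $\chi\le\alpha z$. Also $Y\le\frac{25}7$, and $Y\le1+\frac83z$ when $d\ge3$.

Let $\omega\ge\omega_{\rm opt}$, so that $\mu:=\mu(\omega)=\omega\lambda_+-1$, and put $y_J=s_J/\mu$. By Theorem 3.1, $y_0\ge-1$, and $|y_J|\le1$ for $J\ne\emptyset$. The next lemma treats the difficult situation, in which the low harmonic is damped less than $\mu$.

**Lemma 3.3.** *Let $\omega\ge\omega_{\rm opt}$ and $y_0>1$. Then $z:=\frac12-\sigma>0$, and:*

(a) *$y_0\le Y(z)$;*

(b) *for $J\ne\emptyset$ we have $y_J<1/Y(z)$ and*
$$\ell(x^J)\,\frac{1+y_J}{1-y_J}<\frac{r+2+4z}{\chi(z)};$$

(c) *$y_0-3y_j\le\frac{22}7$ if $d=2$, and $3y_0-4y_j\le\frac{17}3$ if $d\ge3$.*

*In particular, $y_0|y_j|<1$ for every $j$.*

*Proof.* Let $y^*=1-2(\lambda-\lambda_-)/\delta$ be the value of $y$ at $\omega_{\rm opt}$. Then $1+y=\frac{\omega\delta}{2\mu}(1+y^*)$ and $\frac{\omega\delta}{2\mu}\le1$. So $y$ is a convex combination of $y^*$ and the constant $-1$, and $y\le y^*$. The constant $-1$ satisfies (c). It therefore suffices to prove (a)–(c) for $y^*$, which we now call $y$.

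(a) The bound $\lambda\ge\Lambda(\sigma)$ gives $\sigma<\frac12$, and (3.8) gives $y_0\le Y(z)$.

(b) For $J\neq\emptyset$ we have $\sigma':=|x^J|\ge1-\sigma=\frac12+z$. Theorem 3.1 gives
$$\frac{1-y_J}{1+y_J}\ge Q(\sigma'):=\frac{\Lambda(\sigma')-\lambda_-}{\lambda_+-\Lambda(\sigma')},$$
where the value $+\infty$ is allowed. We claim that
$$\frac{Q(\sigma')}{r+4\sigma'}>\frac{\chi(z)}{r+2+4z}. \tag{3.9}$$

First let $\sigma'=\frac12+z'\le1$. By (3.8), the inequality $Q(\sigma')>\chi(z')$ is equivalent to $\alpha(1-\beta^2z'^2)>\beta$, which holds by Lemma 3.2. Moreover, $\chi(z)/(r+2+4z)$ is nondecreasing on $(0,\frac12]$. Indeed, it is enough that $(\frac12+z)V'\ge V(1+V)$, that is,
$$\tfrac12+\beta z+\beta z^2\ge\alpha z^2(1+\beta z)^2.$$
This holds because $\alpha z^2\le\frac12$ and $\beta\le1$. So (3.9) is true for $\sigma'\le1$.

For $1\le\sigma'<d$,
$$\frac{Q(\sigma')}{r+4\sigma'}=\frac{1-\lambda_-/\Lambda(\sigma')}{\lambda_+(a+2\sigma')-(r+4\sigma')}.$$
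The numerator is positive and increasing. The denominator is positive and affine, and it vanishes at $d$. So the quotient increases, and (3.9) holds for all $\sigma'$.

This proves the second inequality in (b). The first follows from it, since $\ell(x^J)\ge r+2+4z$.

(c) Let $d\ge3$. As $m$ decreases in each variable,
$$\lambda(x^{\{j\}})\le(r+4+4\sigma-8x_j)\,\frac{a+2x_j}{a(a+2)}\le\frac{r+4+4\sigma}{a+2},$$
where the last step uses $r+4+4\sigma\le4a$. Therefore
$$\frac{\lambda(x^{\{j\}})-\lambda_-}{\delta}\le\frac{(a+2d)(a+d-2+4a\sigma)}{\Gamma}\le\frac13+\sigma .$$
The last inequality follows from
$$\Gamma-3(a+2d)(a+d-2)=2\big[(d-2)(a^2-2d)+(d^2-4d+2)a\big]\ge0,$$
$$\Gamma-4a(a+2d)=(2d-5)a^2+(2d^2-7d-2)a+2d(d-2)\ge0 .$$
For $d\ge4$ every term is nonnegative. For $d=3$ the two expressions are $2(a-3)(a+2)$ and $(a-3)(a-2)$. Thus $y_j\ge2z-\frac23$. Combining this with $y_0\le1+\frac83z$ proves (c) for $d\geq3$.

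Let $d=2$, let $i$ be the index other than $j$, and put $n=r+4$. By (3.1),
$$m(x^{\{j\}})-m(1,\sigma)=\frac{4x_j(a+2-2x_i)}{a(a+2)(a+4)},\qquad m(1,\sigma)\ge\frac{a+3}{(a+2)(a+4)} .$$
Also $\ell(1,\sigma)=\ell(x^{\{j\}})+8x_j$ and $\ell(x^{\{j\}})\le a+2+4x_i$. Since
$$(a+2+4x_i)(a+2-2x_i)\le(a+4)(a+1)\le2a(a+3),$$
we obtain, for every $\omega$ and every $x$ with $\sigma\le\frac12$,
$$\lambda(x^{\{j\}})\le\lambda(1,\sigma)=\frac{(n+4\sigma)(n+2-2\sigma)}{n(n+2)}. \tag{3.10}$$
Now $\lambda_-=(n-1)/n$ and $\delta=(3n+2)/(n(n+2))$. With $w=(4nz+16z^2)/(3n+2)$, this gives
$$-y_j\le\frac{n+6}{3n+2}-w\le\frac57-w,\qquad y_0\le Y=1+\frac{n+2}{n-2}\,w\le1+3w .$$
This proves (c) for $d=2$.

The final assertion concerns the original $\omega$. If $y_j\ge0$, it follows from (a) and (b). If $y_j<0$, then (c) and the arithmetic–geometric mean inequality bound $y_0|y_j|$ by $(22/7)^2/12<1$ or by $(17/3)^2/48<1$. ∎

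We can now determine the two-grid convergence factor.

**Theorem 3.2.** *Let $d\ge2$ and $r\ge0$, and consider the two-grid method of Section 2, with one V-BSR step and exact Schur complement solves. Then $\rho_h(\omega)\ge\mu(\omega)$ for every real $\omega$, and*
$$\rho_h(\omega)=\mu(\omega)=\omega\lambda_+-1\qquad\text{for all }\omega\ge\omega_{\rm opt}.$$
*Consequently, $\min_\omega\rho_h(\omega)=\mu_{\rm opt}$, and the minimum is attained only at $\omega_{\rm opt}$. If $r>0$ and $\omega\ge\omega_{\rm opt}$, the spectral radius of $E_h$ on every periodic grid of Section 2 is exactly $\omega\lambda_+-1$.*

*Proof.* **Step 1: the lower bound.** Suppose that $\boldsymbol u$ is divergence-free, that $R\boldsymbol u=0$, and that $\boldsymbol u$ is an eigenvector of both $\mathcal A$ and $D$. Then $(\boldsymbol u,0)$ is an eigenvector of $E_h$, with the eigenvalue of $D$.

At $\boldsymbol\theta=(-\frac\pi2,0,\dots,0)$, the harmonics $\emptyset$ and $\{1\}$ of the second velocity component are divergence-free and have the same $x^J$. A combination of them is annihilated by $R$. This gives the eigenvalue $1-\omega\lambda_-$.

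At $\boldsymbol\theta=(\theta_1,0,\dots,0)$, the whole harmonic $J=\{1,\dots,d\}$ is annihilated by $R$. This gives an eigenvalue that tends to $1-\omega\lambda_+$ as $\theta_1\to0$. Hence $\rho_h(\omega)\ge\mu(\omega)$.

**Step 2: reduction of the upper bound.** Let $\omega\ge\omega_{\rm opt}$. Suppose that $\widetilde E_h(\boldsymbol\theta)$ has an eigenvalue $\mu\xi$ with $|\xi|>1$. Since $|1-\omega|\le\mu$, Lemma 3.1 applies with $\tau=\nu=1$. It gives $\xi\ne y_0$ and
$$G(\xi):=\sum_kb_k\Phi_k(K_\xi)=0,\qquad K_\xi=\frac{\xi+y}{\xi-y}. \tag{3.11}$$
Put $v_J=y_J/|\xi|$ and $t=\operatorname{Re}\xi/|\xi|$. Then
$$\operatorname{Re}K_\xi=f(v):=\frac{1-v^2}{1-2tv+v^2},\qquad \operatorname{Im}K_\xi=-\frac{2\operatorname{Im}\xi}{|\xi|}\,\frac{v}{1-2tv+v^2}.$$
If $|\xi|>y_0$, then $f(v_J)>0$ for all $J$. By (3.6), $\operatorname{Re}G(\xi)>0$, a contradiction. We may therefore assume $1<|\xi|\le y_0$. Then Lemma 3.3 applies, and
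$$v_0\ge1,\qquad |v_J|<1\ \ (J\ne\emptyset),\qquad |v_j|<1/v_0 .$$

**Step 3: the case $t\le0$.** Here $f$ is strictly decreasing on $[0,1]$, and $f(v)\ge f(|v|)>0$ for $|v|<1$. Also $f(v_0)=-f(1/v_0)>-1$. It follows that $f(v_0)+f(v_j)>0$ for each $j$. All the braces in (3.6) are thus positive for $g=f(v)$. So $\operatorname{Re}G(\xi)>0$, a contradiction.

**Step 4: a positive test function for $t>0$.** Put $c=v_0-1/v_0\geq0$, $\gamma=c/(2+2t)$ and
$$g_J=\frac{1-v_J^2+cv_J}{1-2tv_J+v_J^2}=\frac{(v_0-v_J)(v_J+1/v_0)}{1-2tv_J+v_J^2}.$$
We show that $\Phi_k(g)>0$ for every $k$.

Clearly $g_0=0$ and $g_j>0$. Moreover, $g_J\ge-\gamma$ for all $J$, because $w/(1+2tw+w^2)\le1/(2+2t)$ for $w\ge0$. We have $\gamma\le y_0/2<2$ and $\Pr(J\ne\emptyset)\le\sigma<\frac12$. So the first two braces in (3.6) are positive.

If $d=2$, the third brace is
$$4q_k+(1-x_k)^2g_j+x_k^2\,(g_k+g_{\{1,2\}})>4q_k-\gamma x_k^2\ge0 .$$

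If $d\ge3$, we first check that
$$1+v_j>\tfrac c2\,(1-v_j). \tag{3.12}$$
For $v_j\ge0$ this holds because $v_0\le\frac73$ gives $c<2$. For $v_j=-w<0$, Lemma 3.3(c) gives $\frac c2\le v_0-1\le\frac89-\frac43w$. Then (3.12) follows from $12w^2-5w+1>0$.

Multiplying (3.12) by $1-v_j$ gives $1-v_j^2+cv_j>\frac c2(1+v_j^2)$. Since $1-2tv+v^2\le(1+t)(1+v^2)$, we conclude that $g_j>\gamma$.

Now split the expectation in the third brace according to the size of $J\setminus j$.

- Size $0$ contributes $g_j(1-x_k)\prod_{i\ne j}(1-x_i)\ge g_j(1-\sigma)^2>\gamma/4$.
- Size $1$ contributes a nonnegative amount.
- Sizes $2$ and more have probability at most $\sigma^2/2<\frac18$, so they contribute at least $-\gamma/4$.

The third brace is therefore positive, and $\Phi_k(g)>0$.

If $\xi$ is not real, then $g$ is $\operatorname{Re}K_\xi$ plus a real multiple of $\operatorname{Im}K_\xi$. The real and imaginary parts of (3.11) then give $\sum_kb_k\Phi_k(g)=0$, a contradiction.

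**Step 5: real $\xi\in(1,y_0)$.** Keep the $b_k$ fixed and regard $G$ as a smooth function on $[1,y_0)$. For $t=1$ we have $g=K_\xi-\frac c2\xi\,\partial_\xi K_\xi$. By Step 4, $G-\frac c2\xi G'>0$ on $(1,y_0)$, so $G'<0$ at every zero there. If $G(1)<0$, the first zero would have $G'\ge0$. It therefore remains to prove that $\Phi_k(K_1)<0$.

Let $\pi_k=(1-x_k)^2\prod_{j\ne k}(1-x_j)$ be the weight (3.3) of the low harmonic, and let $\sigma_k=\sigma-x_k$. By Lemma 3.3(a) and (b),
$$\chi\,\mathbb E[W_k\ell K_1]<-\pi_k(r+2-4z)+(\mathbb EW_k-\pi_k)(r+2+4z)=4z\,\mathbb EW_k-(r+2)(2\pi_k-\mathbb EW_k).$$
The inequality is strict because $x\ne0$, so that some high harmonic has positive weight. Next,
$$2\pi_k-\mathbb EW_k\ge2(1-x_k)^2(1-\sigma_k)-(1-x_k)^2-x_k^2=2z+2\sigma_kx_k(2-x_k)\ge2z+4\sigma_kq_k,$$
$$2\ell_H-\mathbb E[W_k\ell]\le r(1+2q_k)+4q_k+16q_k\sigma_k .$$
Inserting these bounds in (3.5) gives $\chi\,\Phi_k(K_1)<-H$, where
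$$H=r(2z-\chi)+q_k\big[8z-(2r+4)\chi+4\sigma_k(r+2-4\chi)\big].$$
The function $H$ is affine in $q_k\in[0,\frac14]$ and in $\sigma_k\in[0,\frac12-z]$ separately. So it suffices to check $H\ge0$ at the corners, using Lemma 3.2 and $\chi\le\alpha z$.

- For $q_k=0$, we have $H=r(2z-\chi)\ge0$.
- For $q_k=\frac14$ and $\sigma_k=0$, we have $H=2(r+1)z-\frac12(3r+2)\chi\ge0$.
- For $q_k=\frac14$ and $\sigma_k=\frac12-z$, we have $H=\frac r2(1+2z-3\chi)+1-(3-4z)\chi$. Here $(3-4z)\chi\le\frac{12}7z(3-4z)\le\frac{27}{28}$. Also $3\chi\le1+2z$, because $2V(1-z)\le\frac{24}7z\le1+2z$.

This completes the proof that $\rho_h(\omega)\le\mu(\omega)$. The statement about the minimum now follows from Theorem 3.1.

**Step 6: periodic grids.** Here $E_h$ is the direct sum of finitely many symbols $\widetilde E_h(\boldsymbol\theta)$, and only $\boldsymbol\theta=0$ remains to be considered. At $\boldsymbol\theta=0$, constant velocities are corrected exactly and $R_h$ annihilates the high harmonics. The nonzero eigenvalues are thus eigenvalues of the smoother at high frequencies. They include $1-\omega\lambda_+$. ∎

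**Remark 3.1.** For $d=2$, the optimal two-grid factor is (1.2). Since $\omega_{\rm opt}<1$ in this case, the theorem also gives $\rho_h(1)=2/(r+6)$. For $d=3$,
$$\min_\omega\rho_h(\omega)=\frac{5r^2+49r+108}{2r^3+35r^2+173r+252}\le\frac37,\qquad \omega_{\rm opt}=\frac{2(r+3)(r+5)(r+9)}{2r^3+35r^2+173r+252}.$$

**Remark 3.2.** Equality of the two factors is not automatic. Take $d=2$, $r=0$ and $\boldsymbol\theta=(\theta_1,0)$. Consider the harmonics $\emptyset$ and $\{1\}$ of the second velocity component. By (3.3), in an energy-orthonormal basis with suitable signs, $I-PP^\dagger$ acts on them as $\begin{pmatrix}0&-1\\-1&0\end{pmatrix}$. So $\pm\sqrt{s(x_1,0)\,s(1-x_1,0)}$ are two-grid eigenvalues, and $x_1\to0$ gives
$$\rho_h\ge\sqrt{|s(1,0)|}.$$
For V-BSR this bound is $\sqrt{|1-\omega|}$, which exceeds $\mu(\omega)=1-\frac34\omega$ for $0<\omega<\frac89$.

The argument also applies when $M_e$ is replaced by the stencil of [9], whose symbol is $\big(44+20\cos\theta_1+20\cos\theta_2+12\cos\theta_1\cos\theta_2\big)/24$. With its optimal parameter $\omega=(309-12\sqrt{10})/1720$, we get $s(1,0)=1-\frac{16}3\omega=(9+8\sqrt{10})/215$. Hence $\rho_h>0.399$, which is worse than the factor $0.28$ of V-BSR.

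The same tools control the V-cycle. The value $\omega=1$ is the one recommended in [6].

**Theorem 3.3.** *Let $d=2$, $\omega=1$ and $\epsilon>0$. Consider the V(1,1)-cycle with the components of Section 2, on any number of periodic grids. Assume exact Schur complement solves and an exact solve on the coarsest grid, which has at least two cells in each direction. After the first cycle, the velocity error is divergence-free and the pressure error is zero. Every later cycle preserves these properties and multiplies the $\mathcal A$-norm of the velocity error by at most $\frac14$.*

*Proof.* The assertions about the divergence and the pressure follow from (2.1), (2.2) and induction over the levels. On divergence-free velocities, the error operator of the cycle satisfies
$$F_h=D\big(I-P(I-F_{2h})P^\dagger\big)D,$$
with $F=0$ on the coarsest grid. It is self-adjoint in the energy inner product. If $\|F_{2h}\|\le\frac14$, then
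$$D\big(I-\tfrac54PP^\dagger\big)D\ \le\ F_h\ \le\ D\big(I-\tfrac34PP^\dagger\big)D .$$
We show that the left operator has no eigenvalue below $-\frac14$, and that the right one has none above $\frac14$. Their nonzero eigenvalues are those of $(I-\tau PP^\dagger)D^2$, with $\tau=\frac54$ and $\tau=\frac34$.

By Theorem 3.1, $|s_J|\le\frac13$ for $J\neq\emptyset$, and $-\frac13\le s_0\le1$. At $\boldsymbol\theta=0$ the eigenvalues are $(1-\tau)s_0^2$ and $s_J^2$, so they obey both bounds. For $\boldsymbol\theta\ne0$ we use (3.7) with $\nu=2$.

If $s_0>\frac13$, then $\sigma<\frac12$. Write $\ell_0=r+4\sigma$ and $n=r+4$. Theorem 3.1 and (3.10) give
$$\lambda(x)\ge\frac{\ell_0(1-\sigma/2)}{r+2}\ge2\sigma-\sigma^2,\qquad -\frac{2\sigma(n+4-4\sigma)}{n(n+2)}\le s_j\le1-\Lambda(1-\sigma)=\frac{2\sigma(n-4+4\sigma)}{n(n-2)} .$$
Hence
$$s_0\le(1-\sigma)^2,\qquad |s_j|\le\tfrac23\sigma. \tag{3.13}$$

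**The lower bound.** Put $\phi(s)=5s^2/(4s^2+1)\le1$. The inequality $\phi(s)+\phi(s')\le1$ is equivalent to $24s^2s'^2+s^2+s'^2\le1$. This holds if $|s|,|s'|\le\frac13$. It also holds for the pair $(s_0,s_j)$ when $s_0>\frac13$. Indeed, (3.13) and $\sigma(1-\sigma)^4<\frac1{12}$ give
$$s_j^2(24s_0^2+1)\le\tfrac{10}9\sigma\le\tfrac{15}8\sigma\le1-(1-\sigma)^4\le1-s_0^2 .$$
By (3.4), $\mathbb E[W_k\ell\phi]\le\ell_H$. For $\tau=\frac54$ and $\zeta<-\frac14$, the right side of (3.7) is therefore less than $\ell_H$. So $\zeta$ is not an eigenvalue.

**The upper bound.** Let $\tau=\frac34$ and $\zeta>\frac14$. If $\zeta>s_0^2$, the right side of (3.7) is nonpositive. Otherwise $\zeta<s_0^2$, so $s_0>\frac12$, and $\sigma<0.3$ by (3.13). The right side of (3.7) then exceeds $\sum_kb_k\mathbb E[W_k\ell\psi]$, where $\psi(s)=3s^2/(4s^2-1)$. It suffices to prove that $\mathbb E[W_k\ell\psi]\ge\ell_H$.

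Let $j\neq k$ and $\pi_k=(1-x_k)^2(1-x_j)$. Since $1-\pi_k\le2x_k+x_j$,
$$\ell_H-\pi_k\ell_0\le2r\sigma+4x_k(x_k+3x_j)\le2r\sigma+\tfrac92\sigma^2. \tag{3.14}$$
With $\lambda=\lambda(x)<\frac12$, the lower bound for $\lambda$ above gives
$$\psi(s_0)-1=\frac{\lambda(2-\lambda)}{(1-2\lambda)(3-2\lambda)}\ge\frac{2\lambda}{3(1-2\lambda)}\ge\frac{\ell_0(1-\sigma/2)}{3(1-4\sigma+2\sigma^2)} .$$
We also have $\pi_k\ge(1-\sigma)^2$ and $(1-\sigma)^2(1-\frac\sigma2)\ge(1+\frac32\sigma)(1-4\sigma+2\sigma^2)$. Therefore
$$\pi_k\ell_0\big(\psi(s_0)-1\big)\ge\tfrac13\ell_0^2\big(1+\tfrac32\sigma\big)\ge\tfrac83r\sigma+\tfrac{16}3\sigma^2+8\sigma^3. \tag{3.15}$$

The two harmonics with $|J|=1$ have total weight at most $\sigma$. They satisfy $\ell\le r+5.2$ and, by (3.13), $|\psi|\le1.6\sigma^2$. The remaining harmonic has weight $x_k^2x_j\le\frac4{27}\sigma^3$, with $\ell\le r+8$ and $|\psi|\le\frac35$. Together the high harmonics contribute at least $-(2r+10)\sigma^3$. Combining this with (3.14) and (3.15),
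$$\mathbb E[W_k\ell\psi]-\ell_H\ge r\sigma\big(\tfrac23-2\sigma^2\big)+\sigma^2\big(\tfrac56-2\sigma\big)\ge0 .$$
Hence $\|F_h\|\le\frac14$, and the theorem follows by induction. ∎

## 4 Comparison with numerical experiments

We report no new computations. Table 1 evaluates the formulas of Remark 3.1 for $h=1/64$ and lists the two-grid factors computed numerically in [6, Table 1]. They agree to all printed digits.

**Table 1.** Two-grid LFA factors with one smoothing step.

| $\epsilon$ | $1$ | $2^{-2}$ | $2^{-4}$ | $2^{-6}$ | $2^{-8}$ |
|---|---|---|---|---|---|
| $d=2$, $\omega=1$, Theorem 3.2 | 0.333 | 0.333 | 0.330 | 0.286 | 0.091 |
| $d=2$, $\omega=1$, computed in [6] | 0.333 | 0.333 | 0.330 | 0.286 | 0.091 |
| $d=2$, $\omega_{\rm opt}$, Theorem 3.2 | 0.280 | 0.280 | 0.276 | 0.233 | 0.069 |
| $d=2$, $\omega_{\rm opt}$, computed in [6] | 0.280 | 0.280 | 0.276 | 0.233 | 0.069 |
| $d=3$, $\omega_{\rm opt}$, Theorem 3.2 | 0.429 | 0.428 | 0.422 | 0.351 | 0.108 |

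For $\omega=1$ and $\epsilon=1$, [6] reports 13 V(1,1)-cycles for a residual reduction of $10^{-10}$, an average factor of about $0.17$. This is of the same size as the bound $\frac14$. Those runs use Dirichlet conditions and two or three Jacobi sweeps on the Schur complement, so they lie outside the hypotheses of Theorem 3.3.

## 5 Conclusions

For V-BSR with exact Schur complement solves, the optimal smoothing factor is also the optimal two-grid LFA convergence factor with one smoothing step. This holds in every dimension $d\ge2$ and for all $\epsilon$ and $h$, and both factors are given by (3.2). On two-dimensional periodic grids, the undamped V(1,1)-cycle has contraction factor at most $\frac14$, whatever the number of levels.

Our proofs rely on translation invariance and on the triangular structure produced by the exact Schur complement solve. They do not cover no-slip walls or a fixed number of inner Jacobi sweeps. Explicit rates in those settings are natural next questions.

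## References

[1] D. Braess and R. Sarazin, An efficient smoother for the Stokes problem, *Appl. Numer. Math.* 23 (1997), 3–19.

[2] J. H. Bramble, J. E. Pasciak and J. Xu, The analysis of multigrid algorithms with nonnested spaces or noninherited quadratic forms, *Math. Comp.* 56 (1991), 1–34.

[3] L. Chen, Multigrid methods for saddle point systems using constrained smoothers, *Comput. Math. Appl.* 70 (2015), 2854–2866.

[4] G. H. Golub, Some modified matrix eigenvalue problems, *SIAM Rev.* 15 (1973), 318–334.

[5] C. Greif and Y. He, A closed-form multigrid smoothing factor for an additive Vanka-type smoother applied to the Poisson equation, arXiv:2111.03190.

[6] Y. He, A Vanka-based parameter-robust multigrid relaxation for the Stokes-Darcy Brinkman problems, arXiv:2204.01237.

[7] Y. He, Novel mass-based multigrid relaxation schemes for the Stokes equations, arXiv:2111.04922.

[8] Y. He and Y. Li, Parameter-robust Braess-Sarazin-type smoothers for linear elasticity problems, arXiv:2204.10462.

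[9] Y. He, J. Liu and X.-S. Wang, Optimized sparse approximate inverse smoothers for solving Laplacian linear systems, arXiv:2206.05543.

[10] Y. He and S. P. MacLachlan, Local Fourier analysis of block-structured multigrid relaxation schemes for the Stokes equations, *Numer. Linear Algebra Appl.* (2018), e2147.

[11] M. A. Olshanskii, Multigrid analysis for the time dependent Stokes problem, *Math. Comp.* 81 (2012), 57–79.

[12] K. Stüben and U. Trottenberg, Multigrid methods: fundamental algorithms, model problem analysis and applications, in *Multigrid Methods*, Lecture Notes in Math. 960, Springer, 1982.

[13] S. Takacs, A robust multigrid method for the time-dependent Stokes problem, arXiv:1502.04070.

[14] U. Trottenberg, C. W. Oosterlee and A. Schüller, *Multigrid*, Academic Press, 2001.

[15] R. Yovel, Y. He and E. Treister, Vanka-smoothed shifted Laplacian multigrid preconditioners for the Helmholtz equations, arXiv:2511.16808.
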